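# Bounding the Training Error of BoostResNet using Its Last Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Huang, Ash, Langford and Schapire (2018): under a $\gamma$-weak learning condition, a depth-$T$ residual network trained by *BoostResNet* has training error at most $e^{-T\gamma^2/2}$. The covariance clause of that condition turns out to say that reweighting the sample does not lower the exponential loss of the next classifier. One use of this fact, in the last round, replaces the round-by-round analysis of the loss. The proof allows arbitrary modules and keeps the constant. We take the covariance clause in the form used by the original proof, which includes multipliers that the printed definition omits. We show that the theorem fails without them for general modules, and that for the MLP modules of the original paper it holds with no covariance clause at all.

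## 1 Introduction

Why does the training error of BoostResNet fall exponentially with depth? And how much boosting theory does it take to see this?

BoostResNet (Huang et al., 2018) trains a residual network (He et al., 2016) one block at a time. Its authors write the output of the network as a telescoping sum of weak classifiers and analyze this sum in the manner of AdaBoost. They bound the error by a product of normalizers, one per round, and estimate every factor.

A telescoping sum, however, is determined by its last term. This suggests bounding the error of the last classifier directly, and their hypothesis is exactly what is needed to do so.

### 1.1 Summary of Results

Our main result is a new proof of the training error bound of Huang et al. (their Theorem 4.2, and ours). Let $u$ be the margin of the last classifier, $r$ its mean under the last round's weights $D_T$, and $\beta=\operatorname{artanh} r$. With $\mathbb E_S$ denoting the sample average, the proof is the chain

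$$
\text{training error}\ \le\ \mathbb E_S\,e^{-\beta u}\ \le\ \mathbb E_{D_T}\,e^{-\beta u}\ \le\ \sqrt{1-r^2}\ \le\ e^{-T\gamma^2/2}.
$$

The second inequality is the covariance clause of the weak learning condition, rewritten by Lemma 3.1. The third is convexity. The fourth is the other clause of the condition, iterated. Appendices A and B contain the complete argument.

Two further results concern the wording of the hypothesis. The main proof uses neither.

- For modules that end in an unconstrained linear layer, the covariance clause can be deleted, and the bound improves to $e^{-T(T+1)\gamma^2/4}$ (Theorem 4.3).
- For arbitrary modules, the multipliers that the original proof places in the covariance clause cannot be left out (Proposition 4.4).

### 1.2 Related Works

The exponential bound on the error and the closed form of the sample weights go back to AdaBoost (Freund & Schapire, 1997). The convexity estimate and the choice of $\beta$ are due to Schapire & Singer (1999), and Huang et al. use them too. Huang et al. also observe, in their Section 4.3, that their oracle minimizes the unweighted exponential loss. We reprove these facts. The new step is to read the covariance clause as a comparison between two measures, and to apply it only once.

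Nitanda & Suzuki (2018), Siu (2019), Suggala et al. (2020) and Zozoulenko et al. (2025) analyze residual networks through gradient or online boosting, under other hypotheses. Theorem 4.3 compares a greedy step with an additive one, a standard device from the stagewise view of boosting (Friedman et al., 2000) that is also in the spirit of Suggala et al. The only earlier proof of Theorem 4.2 that we know is the original one.

**Comparison with the original proof.** Appendix C of Huang et al. bounds the error by the product of the normalizers $Z_t$. It then treats each round in four steps:

1. It differentiates $Z_t$, to show that a classifier has mean margin zero under the weights it induces.
2. It splits $Z_t$ into two factors by the covariance clause.
3. It bounds each factor by convexity, using step 1 for the second factor.
4. It substitutes closed-form multipliers, so that the second factor cancels the first factor of the preceding round.

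Our proof has no product of normalizers, no stationarity condition, no second factor and no cancellation between rounds.

Removing the second factor also closes a gap. Step 1 takes the multiplier $\alpha_t$ to be the exact minimizer of the loss, whereas step 4 takes it to be $\operatorname{artanh}$ of the edge. These values differ in general. For example, if the first classifier has margins $\pm\frac12$ and edge $r$, the minimizer is $2\operatorname{artanh}(2r)$. Our proof never identifies the two.

## 2 Preliminaries

Fix a sample $S=((x_1,y_1),\dots,(x_m,y_m))$ with $y_i\in\{-1,+1\}$. We write $\mathbb E_S$ and $\Pr_S$ for a uniformly random index $i\in[m]$. The setting is that of Huang et al.

**Residual blocks.** The representations are $g_1(x)=x\in\mathbb R^n$ and
$$g_{t+1}(x)=g_t(x)+f_t(g_t(x)),\qquad t\ge1,$$
where the module $f_t$ comes from an arbitrary class $\mathcal F_t$ of maps $\mathbb R^n\to\mathbb R^n$.

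**Classifiers.** The *hypothesis module* at level $t\ge 1$ is $o_t=\mathbf w_t^\top g_t$. It is required to satisfy $|o_t|\le1$, and it carries a real multiplier $\alpha_t$. Set $o_0=0$ and $\alpha_0=0$. The *weak module classifiers* and the *margins* are
$$h_t=\alpha_{t+1}o_{t+1}-\alpha_to_t,\qquad u_t(i)=y_i\,o_t(x_i)\in[-1,1].$$
The training error of the depth-$T$ network is
$$\mathrm{err}_T=\Pr_S\Big(\operatorname{sign}\Big(\sum_{t=0}^T h_t(x_i)\Big)\ne y_i\Big).$$

**BoostResNet.** Let $D_0$ be uniform on $[m]$. In round $t=0,\dots,T$, an oracle chooses $(f_t,\alpha_{t+1},\mathbf w_{t+1})$ to minimize
$$Z_t=\mathbb E_{i\sim D_t}\,e^{-y_ih_t(x_i)}.$$
In round $0$ it chooses only $\alpha_1$ and $\mathbf w_1$. The weights then become $D_{t+1}(i)=D_t(i)e^{-y_ih_t(x_i)}/Z_t$.

**Edges.** Put $\tilde\gamma_0=0$ and
$$\tilde\gamma_{t+1}=\mathbb E_{D_t}u_{t+1},\qquad \beta_{t+1}=\operatorname{artanh}\tilde\gamma_{t+1}=\tfrac12\ln\frac{1+\tilde\gamma_{t+1}}{1-\tilde\gamma_{t+1}}.$$
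The algorithm presupposes that the oracle's minimum is attained. This forces $|\tilde\gamma_{t+1}|<1$, since otherwise $u_{t+1}$ is the constant $1$ or $-1$ and no multiplier is optimal.

## 3 Telescoping Sum Boosting as a Change of Measure

Let $L_t=\mathbb E_S\,e^{-\alpha_tu_t}$ be the exponential loss at level $t$. Because the sum telescopes, $D_t$ is proportional to $e^{-\alpha_tu_t}$. Multiplying by $e^{\alpha_tu_t}$ therefore undoes the reweighting.

**Lemma 3.1.** *For every $t\ge 0$ we have $\sum_{s<t}h_s=\alpha_to_t$, and the oracle of round $t$ minimizes $L_{t+1}$. Moreover, for every $X:[m]\to\mathbb R$,*
$$
\operatorname{Cov}_{D_t}\big(X,\ e^{\alpha_tu_t}\big)=\frac{\mathbb E_SX-\mathbb E_{D_t}X}{L_t}.\tag{1}
$$

The proof is in Appendix A.

## 4 Training Error for Binary Classification

### 4.1 Weak Learning Condition

**Definition 4.1 ($\gamma$-Weak Learning Condition).** Let $\gamma>0$. The classifier $h_t$ satisfies the condition if

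$$
\text{(i)}\quad \frac{\tilde\gamma_{t+1}^2-\tilde\gamma_t^2}{1-\tilde\gamma_t^2}\ge\gamma^2,
\qquad\qquad
\text{(ii)}\quad \operatorname{Cov}_{D_t}\big(e^{-\beta_{t+1}u_{t+1}},\ e^{\alpha_tu_t}\big)\le0 .
$$

**Interpretation of the covariance clause.** Definition 4.1 of Huang et al. writes (ii) as a covariance of $e^{-u_{t+1}}$ and $e^{u_t}$, naming neither a distribution nor multipliers. Their proof supplies both. It invokes the clause as the inequality
$$
\mathbb E_{D_t}\big[e^{-\alpha u_{t+1}}e^{\alpha_tu_t}\big]\le \mathbb E_{D_t}\big[e^{-\alpha u_{t+1}}\big]\ \mathbb E_{D_t}\big[e^{\alpha_tu_t}\big],
$$
and evaluates it at $\alpha=\beta_{t+1}$. This is exactly (ii), so we assume nothing that the original proof does not. Section 4.3 treats the other readings.

### 4.2 BoostResNet

**Theorem 4.2 [Training error bound]** (Huang et al., 2018). *If $h_t$ satisfies the $\gamma$-weak learning condition for every $t\in[T]$, then*
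$$\mathrm{err}_T\le e^{-\frac12T\gamma^2}.$$

The proof is in Appendix B. It uses clause (ii) only for $t=T$.

### 4.3 Other Readings of the Condition

The MLP modules of Huang et al. have the form $f(z)=V^\top\sigma(W^\top z)$ with unconstrained matrices $V,W$. This class is closed under $f\mapsto Af$ for every $n\times n$ matrix $A$. For such classes the covariance clause is unnecessary.

**Theorem 4.3 [Modules with a linear output layer].** *Suppose that $Af\in\mathcal F_t$ whenever $f\in\mathcal F_t$ and $A\in\mathbb R^{n\times n}$. If clause (i) holds for every $t\in[T]$, then*
$$\mathrm{err}_T\le e^{-\frac14T(T+1)\gamma^2}\le e^{-\frac12T\gamma^2}.$$

The proof is in Appendix C. For these networks the original theorem thus holds under every reading of its covariance clause, including the literal one.

For arbitrary modules, one can neither delete the multipliers from (ii) nor replace $\beta_{t+1}$ by the oracle's $\alpha_{t+1}$.

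**Proposition 4.4.** *For every $T\ge1$ there are a sample, a module class and a run of BoostResNet with $\mathrm{err}_T\ge\frac18$ such that, for $t=0,\dots,T$, clause (i) holds with $\gamma=\frac12$ and*
$$
\operatorname{Cov}\big(e^{-u_{t+1}},e^{u_t}\big)\le0,\qquad
\operatorname{Cov}\big(e^{-\alpha_{t+1}u_{t+1}},e^{\alpha_tu_t}\big)\le0,
$$
*both under $D_t$ and under the uniform distribution.*

For $T\ge17$ this error exceeds $e^{-T\gamma^2/2}$. The construction is in Appendix D.

## 5 Conclusions and Future Works

The training error bound for BoostResNet follows from a single change of measure. Clause (i) makes the last classifier very accurate on the reweighted sample, and clause (ii) carries this accuracy over to the original sample. Clause (ii) is redundant for modules with a free linear output layer. Weight sharing generally destroys the closure property used in Theorem 4.3, and we leave open whether the clause can be removed for convolutional modules.

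---

# Appendix

## A Proof for Lemma 3.1: the covariance compares two measures

*Proof.* The sum $\sum_{s<t}h_s$ telescopes to $\alpha_to_t$. The update rule therefore gives $D_t(i)=e^{-\alpha_tu_t(i)}/(mL_t)$, so for every $X$,
$$\mathbb E_{D_t}\big[Xe^{\alpha_tu_t}\big]=\mathbb E_S[X]/L_t .$$
Taking $X=1$ gives $\mathbb E_{D_t}e^{\alpha_tu_t}=1/L_t$, and (1) follows. Taking $X=e^{-\alpha_{t+1}u_{t+1}}$ gives $Z_t=L_{t+1}/L_t$, where $L_t$ is fixed before round $t$. ∎

## B Proof for Theorem 4.2: the last round suffices

*Proof.* Write $u=u_{T+1}$, $\beta=\beta_{T+1}$ and $r=\tilde\gamma_{T+1}=\tanh\beta$. By Lemma 3.1, a misclassified example has $\alpha_{T+1}u(i)\le0$. Hence

$$
\begin{aligned}
\mathrm{err}_T
&\le \mathbb E_S\,e^{-\alpha_{T+1}u}\\
&\le \mathbb E_S\,e^{-\beta u} &&\text{since the oracle minimizes } L_{T+1}\\
&\le \mathbb E_{D_T}\,e^{-\beta u} &&\text{by (ii) and (1)}\\
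&\le \mathbb E_{D_T}[\cosh\beta-u\sinh\beta] &&\text{since } e^{-\beta z}\text{ lies below its chord on }[-1,1]\\
&=\sqrt{1-r^2} &&\text{since } \mathbb E_{D_T}u=r=\tanh\beta .
\end{aligned}
$$

Clause (i) rearranges to $1-\tilde\gamma_{t+1}^2\le(1-\gamma^2)(1-\tilde\gamma_t^2)$. Applying this for $t=1,\dots,T$ gives $1-r^2\le(1-\gamma^2)^T\le e^{-T\gamma^2}$. ∎

The same chain has three further consequences.

**Inexact oracles.** If $r>0$ and $\alpha_{T+1}>0$, then $\alpha_{T+1}u$ and $\beta u$ have the same sign, so $\mathrm{err}_T\le\mathbb E_Se^{-\beta u}$ directly. Identity (1) does not use optimality. The bound therefore holds however the modules and multipliers are chosen, for instance with $\alpha_t=\beta_t$.

**Margins.** If $r>0$, Markov's inequality gives the margin estimate of Appendix E of Huang et al.:
$$\Pr_S(u\le\theta)\le e^{\beta\theta}\,\mathbb E_Se^{-\beta u}\le\Big(\frac{1+r}{1-r}\Big)^{\theta/2}e^{-T\gamma^2/2}.$$

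**Several classes.** With $C$ classes and $o_t(x)$ in the simplex, replace $[m]$ by the $m(C-1)$ pairs $(i,l)$ with $l\ne y_i$, and put $u_t(i,l)=o_t(x_i,y_i)-o_t(x_i,l)\in[-1,1]$. Each misclassified example yields a pair with $\alpha_{T+1}u_{T+1}\le0$. Under Definition 4.1 read on pairs, the training error is therefore at most $(C-1)e^{-T\gamma^2/2}$.

## C Proof for Theorem 4.3: the oracle can imitate an AdaBoost step

*Proof.* Fix $t\in[T]$. For $\lambda\in\mathbb R$ let $\mathbf v=\alpha_t\mathbf w_t+\lambda\mathbf w_{t+1}$, and suppose first that $\mathbf v\ne0$. With $A=\lambda\mathbf v\mathbf w_{t+1}^\top/\|\mathbf v\|_2^2$ we have
$$\mathbf v^\top\big(g_t+Af_t(g_t)\big)=\alpha_to_t+\lambda o_{t+1}.$$
This function is bounded in absolute value by $c=|\alpha_t|+|\lambda|>0$, so $(Af_t,\,c,\,\mathbf v/c)$ is an admissible choice for the oracle. By Lemma 3.1 and the formula for $D_t$ in its proof,
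$$L_{t+1}\le\mathbb E_S\,e^{-\alpha_tu_t-\lambda u_{t+1}}=L_t\,\mathbb E_{D_t}e^{-\lambda u_{t+1}} .$$

Clause (i) implies $\tilde\gamma_{t+1}\neq0$, and hence $\mathbf w_{t+1}\ne0$. So $\mathbf v$ vanishes for at most one $\lambda$, and by continuity the inequality holds for all $\lambda$.

Take $\lambda=\beta_{t+1}$. The chord bound and clause (i), used as in Appendix B, give
$$L_{t+1}\le L_t\sqrt{1-\tilde\gamma_{t+1}^2}\le L_t\,e^{-t\gamma^2/2}.$$
Finally $L_1\le1$, because $\alpha_1=0$ is admissible. Thus $\mathrm{err}_T\le L_{T+1}\le e^{-T(T+1)\gamma^2/4}$. ∎

## D Proof for Proposition 4.4: the multipliers matter

*Proof.* We use one channel and a block that only permutes the feature values.

**Sample and module.** Let $K\ge3$ be an integer and $b=1-1/K$. Take $m=7K+1$ examples, all labeled $+1$. The table gives their inputs and defines a map $\phi$, which we extend by the identity elsewhere.

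| value $z$ | $-1$ | $0$ | $1/2$ | $b$ | $1$ |
|---|---|---|---|---|---|
| number of examples | $1$ | $K$ | $K$ | $K$ | $4K$ |
| $\phi(z)$ | $-1$ | $b$ | $0$ | $1/2$ | $1$ |

Let every $\mathcal F_t$ consist of the module $z\mapsto\phi(z)-z$, so that $g_{t+1}=\phi\circ g_t$. Each $g_t$ then takes the five values with the multiplicities in the table. (Adding the zero module to the class would leave the run below optimal.)

We may assume $\operatorname{sign}(0)\ne+1$. Otherwise, negate all inputs and labels and use $-\phi(-z)$, which preserves the margins. The $K$ examples with $g_{T+1}=0$ are then misclassified, so $\mathrm{err}_T\ge K/(7K+1)\ge\frac18$.

**The run.** At every level $t\ge1$, the oracle sets $\alpha_tw_t$ equal to the unique minimizer $a$ of $\mathbb E_Se^{-ax_i}$. It may realize this product with any $w_t\in(0,1]$.

Let $p_z$ be the $D_t$-mass of the examples with $g_t=z$. It is proportional to $e^{-az}$ times the multiplicity of $z$, so it does not depend on $t\ge1$. Stationarity at $a$ reads
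$$p_{-1}=\tfrac12p_{1/2}+b\,p_b+p_1.\tag{2}$$
In particular $p_{-1}\ge p_1$, that is, $e^{2a}\ge4K$. As $K\to\infty$, the ratios $p_{1/2}/p_0$, $p_b/p_0$ and $p_1/p_0$ therefore tend to $0$, and (2) gives $p_0\to1$. Consequently
$$\rho:=\sum_zp_z\phi(z)\to1,\qquad\text{while}\qquad\rho_1:=\mathbb E_S\,x_i\to\tfrac{11}{14}.$$

Fix $K$ so that $\rho\ge1-2^{-T-1}$ and $\rho_1\ge\frac23$. Choose $w_1=1/(2\rho_1)$, and $w_t=(1-2^{-t})/\rho$ for $2\le t\le T+1$. Then
$$0<w_1\le\tfrac34\le w_2\le\dots\le w_{T+1}\le1,\qquad\tilde\gamma_t=1-2^{-t}.$$
Clause (i) holds with $\gamma=\frac12$, because
$$\frac{1-\tilde\gamma_{t+1}^2}{1-\tilde\gamma_t^2}=\frac12\cdot\frac{2-2^{-t-1}}{2-2^{-t}}\le\frac34 .$$

**The covariances.** For $t=0$ they vanish, since $u_0=0$. For $t\ge1$, put $z=g_t(x_i)$. Each covariance in the statement is that of
$$X_z=e^{-s\phi(z)}\quad\text{and}\quad Y_z=e^{s'z},$$
where $(s,s')$ is $(w_{t+1},w_t)$ or $(a,a)$. In both cases $0<s'\le s$. If $z$ has law $q$, then
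$$\operatorname{Cov}(X,Y)=\sum_{z<z'}q_zq_{z'}(X_z-X_{z'})(Y_z-Y_{z'}).$$

A term is positive only if $\phi$ reverses the order of its pair. This happens just for $\{0,\frac12\}$ and $\{0,b\}$. Let $M=(1-e^{-s})(e^{s'}-1)$. For $z\in\{\frac12,b\}$ we have $0<X_z-X_0\le1-e^{-s}$, and convexity gives $0<Y_z-Y_0\le z(e^{s'}-1)$. The positive terms therefore sum to at most
$$Mq_0\big(\tfrac12q_{1/2}+b\,q_b\big).\tag{3}$$

Under $D_t$ we have $q=p$. The negative term of the pair $\{-1,0\}$ has absolute value
$$p_0p_{-1}(e^{s}-e^{-sb})(1-e^{-s'})\ \ge\ p_0p_{-1}(e^s-1)(1-e^{-s'})\ =\ e^{s-s'}Mp_0p_{-1},$$
which is at least (3) by (2).

Under the uniform distribution, $q_0=q_{1/2}=q_b=q_1/4$, so (3) is at most $\frac32Mq_0^2$. The negative term of the pair $\{\frac12,1\}$ has absolute value
$$4q_0^2(1-e^{-s})(e^{s'}-e^{s'/2})\ \ge\ 2Mq_0^2 .$$

In both cases the covariance is non-positive. ∎
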